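# A Short Proof of Dataset-Conditional Coverage for Conformal Inference with Clipped Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Goel (2026) showed that weighted conformal prediction, run with clipped weights at an inflated level, has two-sided dataset-conditional coverage even when the true density ratio is unbounded. Their proof normalizes the weights, applies a weighted DKW inequality to the resulting distribution, and transfers the conclusion to the test distribution in total variation. Pournaderi (2026a) later showed how to avoid the DKW inequality by working at a fixed quantile. We remove the normalization and the transfer as well. We bound an exponential moment by an expression that is affine in the weights, so the true ratio can be substituted for the learned one at the cost of their $L_1$ distance. The complete proof takes less than a page, and its only tail bound is Markov's inequality. It needs neither of the two smallness hypotheses of the original theorem, and it gives the explicit calibration size $B\log(2/\delta)/\epsilon^2$ for clipping level $B$.

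## 1 Introduction

Conformal prediction turns a score function into prediction sets by choosing a threshold from calibration data. Under covariate shift, these data come from a distribution $P$, while coverage is required under another distribution $Q$. Weighted conformal prediction (WCP) (Tibshirani et al., 2019) compensates by weighting each calibration point with the density ratio $w^*=dQ/dP$. Since $w^*$ may be unknown and heavy-tailed, Wang and Goel (2026) use an estimate $\hat w$ with values in $[0,B]$ and raise the nominal level to pay for the clipping. They call this clipped weighted conformal prediction (CWCP). Their main theorem bounds its coverage from both sides, with high probability over the calibration set.

The usual analysis of inexact weights goes through a *surrogate* distribution $\widehat Q$, defined by $d\widehat Q/dP=\hat w/\mu$ with $\mu=\mathbb E_P[\hat w]$. One proves coverage under $\widehat Q$ and then compares $\widehat Q$ with $Q$. However, dividing by $\mu$ works against clipping.

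**Example 1.1.** Let $P_X$ be uniform on $[0,1]$ and $Q_X$ uniform on $[0,1/K]$, where $K>B$. For the ideal estimate $\hat w=\min(w^*,B)$ we have $\mu=B/K$ and $\hat w/\mu=w^*$. Normalization restores the unclipped ratio, whose supremum $K$ is arbitrarily large.

A proof through the surrogate thus has three parts: a lower bound on $\mu$, a coverage theorem for exact weights, and a comparison of two normalized distributions. This raises a question: *can coverage be proved under $Q$ directly, with the weights left as they are?*

It can, and one computation replaces all three parts. For $|h|\le1$ and $0<\epsilon\le1$,

$$
\exp\left(\frac{\epsilon}{B}\,\hat w h\right)\le 1+\frac{\epsilon}{B}\,\hat w\,(h+\epsilon).
$$

The right side is affine in $\hat w$. Replacing $\hat w$ by $w^*$ there turns its mean into an expectation under $Q$, without involving $\mu$ or any higher moment of $w^*$. This has two consequences.

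**A short, self-contained proof.** We prove the main theorem of Wang and Goel from one lemma about a single event. Appendix A contains the whole argument and cites nothing.

**A stronger statement.** The bounds on the clipping bias and on the misspecification are no longer needed; Wang and Goel left the removal of the latter open. The calibration size loses its $B^2$ and $\log(1/\epsilon)$ terms. For completeness, we also derive the end-to-end guarantee for learned weights.

### 1.1 Related Work

**Dataset-conditional coverage by uniform convergence.** Pournaderi and Xiang (2026) proved weighted Dvoretzky–Kiefer–Wolfowitz (DKW) inequalities by empirical process methods and deduced coverage bounds for WCP. Wang and Goel (2026) apply one of these to the surrogate. The algorithm and the theorem studied here are due to Wang and Goel.

**Arguments at a fixed quantile.** A sample quantile can be controlled through the empirical CDF at two deterministic points. This idea is classical (Serfling, 1980, Section 2.3.2); for conformal prediction, see Vovk (2012) and Duchi (2025). The closest work to ours is Pournaderi (2026a). He applies the idea to WCP with the true ratio, clears the denominator of the weighted CDF, and uses Hoeffding's or Bernstein's inequality. *We use the same reduction, and it is not our contribution.* For exact weights he also obtains a calibration size linear in $B$, with a matching lower bound.

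**Inexact weights.** Comparison with the surrogate in total variation goes back to Lei and Candès (2021). Pournaderi (2026a) treats clipped weights through the normalized clipped ratio, and Pournaderi (2026b) also works with surrogate targets. The former paper has an inequality for estimated ratios too, described there as a conditional counterpart of the total variation bounds; we have not examined its proof.

Our direct comparison has two precedents. Yang et al. (2024) express coverage error through the mean of an estimating function. A remark of Pournaderi (2026a) on unbounded ratios truncates the true ratio inside the summands and subtracts the clipping bias from the margin. That bound is one-sided, concerns WCP with the exact ratio, and has an additive term that does not decay with the sample size.

**Exponential moments.** Using $e^u\le1+u+u^2$ and bounding the square by a first-order quantity is standard in proofs of Chernoff bounds and in the analysis of exponential weights (e.g., Auer et al., 2002). Our observation is that doing so *before* the change of measure lets one $L_1$ estimate handle both bias and variance.

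## 2 Preliminaries

**Covariate shift and WCP.** Let $P$ and $Q$ be distributions of $Z=(X,Y)\in\mathcal X\times\mathcal Y$ with $dQ/dP=w^*(X)$. Fix a real-valued score $S=s(X,Y)$ and put $F(t)=Q(S\le t)$, with $F(-\infty)=0$ and $F(\infty)=1$. Given weights $\hat w\ge0$ and an i.i.d. calibration set $Z_1,\dots,Z_m\sim P$, WCP at level $\beta$ computes

$$
\widehat F(t)=\frac{\sum_{i=1}^m\hat w(X_i)\,\mathbf 1[S_i\le t]}{\sum_{i=1}^m\hat w(X_i)},
\qquad
\tau=\inf\{t\in\mathbb R:\widehat F(t)\ge\beta\}. \tag{1}
$$

We use the conventions $0/0=0$ and $\inf\emptyset=\infty$. In particular, $\tau=\infty$ if $\beta>1$, and $\tau=-\infty$ if $\beta\le0$. The prediction set is $C_\tau(x)=\{y:s(x,y)\le\tau\}$, and its coverage given the calibration set is

$$
\Pr_Q[Y\in C_\tau(X)]=F(\tau).
$$

**Clipping.** For $B\ge1$, the clipped ratio and the clipping bias are

$$
w_B^*=\min(w^*,B),\qquad \Delta_B=\mathbb E_P|w^*-w_B^*|=1-\mathbb E_P[w_B^*].
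$$

Given a class $\mathcal W$ of nonnegative functions, let $\mathcal W_B=\{\min(w,B):w\in\mathcal W\}$. The least-squares risk (Kanamori et al., 2009) and the misspecification are

$$
R(w)=\tfrac12\mathbb E_P[w^2]-\mathbb E_Q[w],\qquad \Delta_R=\inf_{w\in\mathcal W_B}R(w)-R(w_B^*).
$$

We abbreviate $\rho=\sqrt{2\Delta_R}$. The main theorem uses only that $\rho$ is a nonnegative number.

### 2.1 Problem Statement

Fix $\alpha\in[0,1]$, $\delta\in(0,1)$ and $\epsilon>0$. Before the calibration set is drawn, we are given $\hat w:\mathcal X\to[0,B]$ and $\widehat\Delta_B\in\mathbb R$ such that

$$
\mathbb E_P|\hat w-w_B^*|\le\rho+\epsilon,\qquad |\widehat\Delta_B-\Delta_B|\le\rho+2\epsilon. \tag{2}
$$

CWCP is the rule (1) at level

$$
\beta=1-\alpha+\widehat\Delta_B+5\epsilon. \tag{3}
$$

Our target is Theorem 4.4 of Wang and Goel (2026). It assumes (2), a continuous score CDF, $\Delta_B\le1/2$ and $\rho+\epsilon\le1/4$. It asserts that

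$$
1-\alpha-2\rho\le F(\tau)\le1-\alpha+2\Delta_B+12\epsilon+2\rho
$$

with probability at least $1-\delta$, for a calibration size of order $\big(B\log(1/(\epsilon\delta))+B^2\log(1/\delta)\big)/\epsilon^2$.

## 3 Weighted Conformal Prediction with Unnormalized Weights

This section states the results. The proofs are in the appendices.

### 3.1 Warmup: A Single Event

An event is unlikely to receive a much larger share of the calibration weight than its probability under $Q$.

**Lemma 3.1** (Weighted share of an event). *Let $\hat w:\mathcal X\to[0,B]$ satisfy $\mathbb E_P|\hat w-w^*|\le\eta$, and let $\epsilon>0$. If an event $A\subseteq\mathcal X\times\mathcal Y$ and a number $b$ satisfy $Q(A)+\eta+2\epsilon\le b\le1$, then*

$$
\Pr\left[\sum_{i=1}^m\hat w(X_i)\big(\mathbf 1_A(Z_i)-b\big)\ge0\right]\le e^{-m\epsilon^2/B}.
$$

### 3.2 Dataset-Conditional Coverage

Undercoverage gives too large a share to a lower tail of the score, and overcoverage gives too large a share to an upper tail. Two applications of Lemma 3.1 therefore yield the main theorem.

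**Theorem 3.2** (Two-sided coverage of CWCP). *Suppose that $F$ is continuous and (2) holds. Run WCP with weights $\hat w$ at level (3), using $m\ge B\log(2/\delta)/\epsilon^2$ calibration points. With probability at least $1-\delta$,*

$$
1-\alpha-2\rho\le\Pr_Q[Y\in C_\tau(X)]\le1-\alpha+2\Delta_B+10\epsilon+2\rho. \tag{4}
$$

This contains the theorem of Section 2.1: it has fewer hypotheses, a narrower interval and a smaller calibration size. (The explicit size in Wang and Goel's proof is at least $32B^2\log(4/\delta)/\epsilon^2$.) Their continuity assumption may be read under either $P$ or $Q$, since continuity under $P$ implies continuity under $Q\ll P$. Removing the smallness hypotheses does not make large errors harmless, as (4) is vacuous once $\rho\ge1/2$.

We next consider learned weights. Draw $n$ points $X_i'$ from $P_X$, $\tilde n$ points $\tilde X_i$ from $Q_X$, and $k$ further points $X_i''$ from $P_X$, independently of each other and of the calibration set. Wang and Goel's estimates are

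$$
\hat w\in\arg\min_{w\in\mathcal W_B}\widehat R(w),\qquad \widehat\Delta_B=1-\frac1k\sum_{i=1}^k\hat w(X_i''), \tag{5}
$$

where $\widehat R(w)=\frac1{2n}\sum_i w(X_i')^2-\frac1{\tilde n}\sum_i w(\tilde X_i)$. Like them, we take the minimizer to exist and suprema over $\mathcal W_B$ to be measurable, and we make the following assumption.

**Assumption 3.3** (Complexity of the clipped class). The expected Rademacher complexity of $\mathcal W_B$ is at most $C_B/\sqrt n$ on $n$ points from $P_X$, and at most $\tilde C_B/\sqrt{\tilde n}$ on $\tilde n$ points from $Q_X$.

**Corollary 3.4** (Coverage with learned weights). *Suppose that $F$ is continuous, Assumption 3.3 holds, and $\epsilon\le1$. Put $L=\log(2/\delta)$ and let*

$$
m\ge\frac{BL}{\epsilon^2},\qquad k\ge\frac{10BL}{\epsilon^2},\qquad
n\ge\frac{16(4BC_B+B^2\sqrt L)^2}{\epsilon^4},\qquad
\tilde n\ge\frac{16(4\tilde C_B+2B\sqrt L)^2}{\epsilon^4}.
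$$

*Then CWCP with the estimates (5) satisfies (4) with probability at least $1-3\delta$.*

**Remark 3.5.** This recovers Corollary 4.5 of Wang and Goel with its stated sample sizes, after correcting a sign misprint. Their upper bound is printed with $-2\rho$, where their Theorem 4.4 has $+2\rho$. The minus sign cannot be right. For $P=Q$, $B=1$, $\mathcal W=\{4/5\}$, $\alpha=0.1$ and $\epsilon=0.01$, we have $\rho=\widehat\Delta_B=1/5$ and $\beta>1$. The coverage is then $1$, while the printed bound is $0.62$.

### 3.3 Uniform Convergence vs. Surrogate Quantiles vs. Direct Comparison

The table compares three proofs of the theorem in Section 2.1. The middle column is the shortest proof we can assemble from earlier results. It applies the argument of Pournaderi (2026a, Theorem 1 and Corollary 5) to $\widehat Q$ and then uses Lemma A.8 of Wang and Goel to return to $Q$.

| Step | Wang and Goel | Fixed quantiles of $\widehat Q$ | This paper |
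|---|---|---|---|
| Bound $\mu$ below and normalize | needed | needed | not needed |
| Account for $\hat w\ne w^*$ | total variation lemma, twice | total variation lemma, once | the single line (7) |
| Tail bound | weighted DKW | Hoeffding, or Bernstein with a variance bound | Markov, after (6) |
| Control the jump of $\widehat F$ at $\tau$ | needed | not needed | not needed |
| Smallness hypotheses | used | used | not used |
| Dependence of $m$ on $B$ | $B^2$ | $B^2$ or $B$, respectively | $B$ |

In effect, the whole of Lemma 3.1 costs about as much as proving the concentration inequality that the middle column quotes for one of its steps.

## 4 Conclusion

The coverage theorem for CWCP follows from a pointwise inequality that is affine in the weights, a change of measure, and Markov's inequality. The argument leaves two questions untouched.

**Unlabeled sample size.** The $\epsilon^{-4}$ rate in Corollary 3.4 comes from passing through a squared loss, while Lemma 3.1 needs only $L_1$ accuracy. Another fitting criterion might need fewer samples.

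**Reusing covariates.** We fix $\hat w$ before calibration. It would be useful to have an equally short argument when the calibration covariates also enter the fit.

## A Proofs

### A.1 Proof of Lemma 3.1

Put $h=\mathbf 1_A-b$ and $u=\epsilon\hat wh/B$. Since $0<\epsilon\le b\le1$, each of $h$, $h+\epsilon$ and $u$ takes values in $[-1,1]$. Also $u^2\le\epsilon^2\hat w/B$, because $0\le\hat w\le B$. Hence

$$
e^u\le1+u+u^2\le1+\frac\epsilon B\,\hat w\,(h+\epsilon). \tag{6}
$$

As $|h+\epsilon|\le1$, replacing $\hat w$ by $w^*$ costs at most $\eta$:

$$
\mathbb E_P[\hat w(h+\epsilon)]\le\mathbb E_P[w^*(h+\epsilon)]+\eta=Q(A)-b+\epsilon+\eta\le-\epsilon. \tag{7}
$$

Thus $\mathbb E_P[e^u]\le1-\epsilon^2/B$. By Markov's inequality and independence,

$$
\Pr\Big[\sum_{i=1}^m u(Z_i)\ge0\Big]\le\big(\mathbb E_P[e^u]\big)^m\le e^{-m\epsilon^2/B}.\qquad\blacksquare
$$

### A.2 Proof of Theorem 3.2

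By (2) and the triangle inequality, Lemma 3.1 applies with $\eta=\Delta_B+\rho+\epsilon$. Put $r=\eta+2\epsilon$. By (2) and (3),

$$
\beta-r\ge1-\alpha-2\rho,\qquad \beta+r\le1-\alpha+2\Delta_B+10\epsilon+2\rho.
$$

If $\beta>1$ or $\beta\le0$, then $F(\tau)$ equals $1$ or $0$, respectively. It then lies between $\beta$ and $1-\alpha$, both of which belong to the interval in (4). So let $0<\beta\le1$. It suffices to show that $|F(\tau)-\beta|\le r$ with probability at least $1-\delta$.

**Undercoverage.** The event $F(\tau)<\beta-r$ is empty unless $\beta-r\in(0,1)$. In that case, continuity gives a deterministic $t$ with $F(t)=\beta-r$, and

$$
F(\tau)<F(t)\ \Rightarrow\ \tau<t\ \Rightarrow\ \widehat F(t)\ge\beta\ \Rightarrow\ \sum_i\hat w(X_i)\big(\mathbf 1[S_i\le t]-\beta\big)\ge0.
$$

Apply Lemma 3.1 with $A=\{S\le t\}$ and $b=\beta$.

**Overcoverage.** The event $F(\tau)>\beta+r$ is empty unless $\beta+r\in(0,1)$. In that case, choose $t$ with $F(t)=\beta+r$. Then

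$$
F(\tau)>F(t)\ \Rightarrow\ \tau>t\ \Rightarrow\ \widehat F(t)<\beta\ \Rightarrow\ \sum_i\hat w(X_i)\big(\mathbf 1[S_i>t]-(1-\beta)\big)\ge0,
$$

where the last inequality also holds if all the weights vanish. Apply Lemma 3.1 with $A=\{S>t\}$ and $b=1-\beta$.

The two events have total probability at most $2e^{-m\epsilon^2/B}\le\delta$. $\blacksquare$

## B Learned Weights

Nothing in this appendix is needed for Theorem 3.2.

### B.1 Probabilistic Inequalities

For a uniformly bounded class $\mathcal G$ and i.i.d. points $X_1,\dots,X_n$, let $\mathrm{Rad}(\mathcal G)=\mathbb E_\sigma\sup_{g\in\mathcal G}\frac1n\sum_i\sigma_ig(X_i)$, where the $\sigma_i$ are independent uniform signs. We use three textbook facts.

- **Symmetrization** (Shalev-Shwartz and Ben-David, 2014, Lemma 26.2). For either sign, $\mathbb E\sup_{g}\pm\big(\mathbb Eg-\frac1n\sum_ig(X_i)\big)\le2\,\mathbb E\,\mathrm{Rad}(\mathcal G)$.
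- **Contraction** (ibid., Lemma 26.9). If $\phi$ is $\ell$-Lipschitz on an interval containing the values of the functions in $\mathcal G$, then $\mathrm{Rad}(\phi\circ\mathcal G)\le\ell\,\mathrm{Rad}(\mathcal G)$.
- **Bounded differences** (McDiarmid, 1989). Let $\Phi$ be a function of independent variables that changes by at most $c_i$ when the $i$th variable changes. Then $\Phi\le\mathbb E\Phi+\big(\frac12\log(1/\delta)\sum_ic_i^2\big)^{1/2}$ with probability at least $1-\delta$.

### B.2 Proof of Corollary 3.4

We verify the two conditions in (2), following the outline of Wang and Goel. We may assume $\rho<1/2$, since otherwise (4) always holds.

**The weights.** For any $w:\mathcal X\to[0,B]$, expanding $R(w)=\mathbb E_P[w^2/2-ww^*]$ gives

$$
R(w)-R(w_B^*)=\tfrac12\mathbb E_P[(w-w_B^*)^2]+\mathbb E_P[(B-w)(w^*-B)^+]\ge\tfrac12\mathbb E_P[(w-w_B^*)^2]. \tag{8}
$$

In particular, $\Delta_R\ge0$. Put $D=R-\widehat R$ and $\Phi=\sup_{v,w\in\mathcal W_B}\big(D(w)-D(v)\big)$. Since $\hat w$ minimizes $\widehat R$, we have $R(\hat w)-R(w_B^*)\le\Delta_R+\Phi$.

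The map $x\mapsto x^2/2$ is $B$-Lipschitz on $[0,B]$, so symmetrization and contraction give

$$
\mathbb E\Phi\le\frac{4BC_B}{\sqrt n}+\frac{4\tilde C_B}{\sqrt{\tilde n}}.
$$

Changing one $X_i'$ changes $\Phi$ by at most $B^2/n$, and changing one $\tilde X_i$ changes it by at most $2B/\tilde n$. Therefore, with probability at least $1-\delta$,

$$
\Phi\le\frac{4BC_B+B^2\sqrt L}{\sqrt n}+\frac{4\tilde C_B+2B\sqrt L}{\sqrt{\tilde n}}\le\frac{\epsilon^2}2.
$$

On this event, (8) and Cauchy–Schwarz give $\mathbb E_P|\hat w-w_B^*|\le\sqrt{2\Delta_R+\epsilon^2}\le\rho+\epsilon$.

**The bias estimate.** Condition on such a $\hat w$ and put $\mu=\mathbb E_P[\hat w]$. Then $|1-\mu-\Delta_B|\le\rho+\epsilon$, so $\mu\le5/2$. Let $\lambda=\epsilon/5$. As in (6),

$$
\mathbb E_P\big[e^{\pm\lambda\hat w/B}\big]\le\exp\big((\pm\lambda+\lambda^2)\mu/B\big).
$$

Markov's inequality now gives

$$
\Pr\left[\Big|\frac1k\sum_{i=1}^k\hat w(X_i'')-\mu\Big|\ge\epsilon\right]\le2e^{-k(\lambda\epsilon-\lambda^2\mu)/B}\le2e^{-k\epsilon^2/(10B)}\le\delta.
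$$

Outside this event, $|\widehat\Delta_B-\Delta_B|\le\rho+2\epsilon$.

Thus (2) holds with probability at least $1-2\delta$. The calibration set is independent of $(\hat w,\widehat\Delta_B)$, so Theorem 3.2 applies conditionally on these estimates and adds a failure probability of at most $\delta$. $\blacksquare$
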